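\documentclass[journal,twocolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{notn}{Notation}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}

\title{A Short Proof of Global $\epsilon$-Optimality for GODDeS Routing, with a Corrected Discount Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
GODDeS is a distributed routing algorithm for lossy networks, governed by a discount parameter $\theta$. Its main theorem (Chattopadhyay, 2010) asserts that $\theta=\epsilon/m^2$, where $m$ is the largest number of neighbors of a node, brings every delivery probability within $\epsilon$ of the optimum. As printed, this is false: a ring of five nodes is a counterexample, and for $m\ge2$ no choice of $\theta$ depending only on $\epsilon$ and $m$ works. We prove a corrected theorem by multiplying two one-link inequalities along paths. On any fixed network of $N$ nodes, with each link judged by the measure of its virtual node, the limiting policy loses at most $(m+1)H\theta$, where $H\le N-1$ is a weighted hop count of the best routes. This bound is asymptotically sharp, and it gives the printed statement whenever $H\le m^2/(m+1)$. The claim of near-optimality in polynomial time survives on every network. With $\theta\le\epsilon/(2(m+1)N)$ and synchronized updates from zero, the policy is $\epsilon$-optimal after $O(Nm/\epsilon)$ rounds, a factor $m$ fewer than originally claimed.
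\end{abstract}

\begin{IEEEkeywords}
Ad-hoc Routing; Language Measure; Discounted Dynamic Programming; Most Reliable Paths
\end{IEEEkeywords}

\section{Introduction \& Motivation}
In a network whose links drop packets, a natural goal is to maximize the probability of delivery to the sink from every node at once, using only communication between neighbors. Chattopadhyay's algorithm GODDeS~\cite{C10} approaches this goal through the language measure of probabilistic finite state automata (PFSA)~\cite{CR07}. Each node maintains one number, and uses the numbers of its neighbors both to update it and to decide which links to enable. The framework reappears in~\cite{CR11,C11,C14}. All statement numbers and corrections below refer to the text of~\cite{C10}; we make no claim about those later papers.

The main theorem~\cite[Proposition~5]{C10} reads, in substance:
\begin{quote}
$(\star)$ If $m$ is the largest number of neighbors of a node and $\theta=\epsilon/m^2$, then the limiting policy delivers packets from every node with probability within $\epsilon$ of the best possible.
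\end{quote}
From this, \cite[Proposition~6]{C10} derives $\epsilon$-optimal operation in time $O(Nm^2/(\epsilon(1-\gamma)))$ on $N$ nodes, where $\gamma$ is a lower bound on the drop probabilities. The argument for $(\star)$ uses strongly absorbing graphs, an eigenvalue bound, a resolvent estimate, a perturbation analysis of the centralized optimization, and a limit $\theta\to0^+$.

\emph{Statement $(\star)$ is false, so we cannot prove it as printed.} Discounting charges a small price for every hop, and a long reliable route can therefore lose to a short unreliable one. What we prove is the same conclusion, on every network, with a corrected $\theta$. The loss is at most $(m+1)H\theta$, where $H\le N-1$ is the largest product of reliability and hop count among the best routes (Proposition~\ref{propglobal}). This leaves little room for improvement: $(\star)$ holds whenever $H\le m-1$, and can fail when $H=m+2$ (Section~\ref{sec6}). The smaller $\theta$ does not damage the running time. With synchronized updates from zero, the loss after $k$ rounds is at most $(m+1)H(\theta+1/k)$, however small $\theta$ is (Proposition~\ref{propcomplex}). We work throughout with the link test used in the proofs of~\cite{C10}. Its pseudo-code prints a different test, for which no value of $\theta$ works (Remark~\ref{remtest}).

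The proof rests on two inequalities for the limiting measure $\nu$. If $p_{ij}$ is the success probability of a link, then
\begin{align*}
\nu_i&\le p_{ij}\nu_j &&\text{on every enabled link},\\
\nu_i&\ge c\,p_{ij}\nu_j &&\text{on every link},
\end{align*}
with $c\ge1-(m+1)\theta$. We multiply the first along the routes actually used, and the second along a best route. No spectral theory or limit in $\theta$ is needed, and the only outside result we use is the contraction mapping theorem.

The ingredients have classical sources. Monotone contractions are the standard tool of discounted dynamic programming~\cite{B65,D67}, their asynchronous iteration is studied in~\cite{B82}, and the connection between language measure and discounting is noted in~\cite{C11}. After taking logarithms, our two inequalities are a form of Bertsekas's $\epsilon$-complementary slackness for shortest paths, where the error likewise accumulates per hop (see~\cite[Section~3]{B22}). The closest general results we know are the reductions of Zurek and Chen~\cite{ZC24,ZC25} from average reward to discounted reward in multichain decision processes, which bound the loss through bias spans and transient-time parameters. The direct argument here needs neither notion, and yields the sharp constant for GODDeS.

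Six sections follow. Sections~\ref{sec2} and~\ref{sec3} recall the measure and the network model. Section~\ref{sec4} proves convergence, $\epsilon$-optimality and the runtime bound. Section~\ref{sec5} treats the structure of the limiting policy, Section~\ref{sec6} gives the counterexamples, and Section~\ref{sec7} concludes.

\section{Background: Language Measure Theory}\label{sec2}
We need only two definitions from~\cite{CR07}. For our purposes, a PFSA is a finite Markov chain with a vector $\chi$ of state weights, some of whose transitions are declared controllable.

\begin{notn}
Throughout, $\epsilon,\theta\in(0,1)$ and $\beta=1-\theta$. Vector inequalities are elementwise, $\one$ is the vector of ones, and $a^+=\max\{a,0\}$.
\end{notn}

\begin{defn}[Policy]
A policy $S$ is a set of controllable transitions, called enabled. Every other controllable transition becomes a self-loop of the same probability. The resulting transition matrix is $\Pi^S$.
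\end{defn}

\begin{defn}[Language Measure]
The measure of $S$ is $\nu^S=\theta[\mathbb{I}-\beta\Pi^S]^{-1}\chi$, that is, the unique solution of
\begin{equation}\label{eqmeasure}
\nu^S=\theta\chi+\beta\Pi^S\nu^S .
\end{equation}
\end{defn}

\section{Modeling Ad-hoc Networks as PFSA}\label{sec3}
\begin{defn}[Network]
A network is a set $Q$ of $N$ nodes with a sink $s\in Q$. Node $i$ has a set $\Nb(i)\subseteq Q\setminus\{i\}$ of $m_i$ neighbors, and $m=\max_i m_i\ge1$. For $j\in\Nb(i)$, the directed link $(i,j)$ drops a packet with probability $\lambda_{ij}\in[0,1]$, independently of the past. We put $p_{ij}=1-\lambda_{ij}$. All these data are constant in time.
\end{defn}

\begin{defn}[PFSA Model, {\cite[Definition~11]{C10}}]
The states are the nodes, one virtual node for each link, and an absorbing dump state. Node $i$ moves to the virtual node of each of its links with probability $1/m_i$, and these are the controllable transitions. A node without neighbors stays where it is. The virtual node of $(i,j)$ moves to $j$ with probability $p_{ij}$, and otherwise to the dump. The weight $\chi$ is $1$ at $s$ and $0$ elsewhere.
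\end{defn}

A policy is thus a set of links, and each node forwards over a uniformly chosen enabled link, if it has one. By Eq.~\eqref{eqmeasure}, the dump has measure $0$ and the virtual node of $(i,j)$ has measure $\beta p_{ij}\nu^S_j$. We may therefore regard $\nu^S$ as a vector in $\mathbb{R}^Q$, the unique fixed point of
\begin{equation}\label{eqFS}
F_S(x)_i=\theta\chi_i+\beta x_i+\sum_{j:(i,j)\in S}\frac{\beta}{m_i}\,(\beta p_{ij}x_j-x_i).
\end{equation}

\section{Decentralized PFSA Optimization}\label{sec4}
Given current values $x\in\mathbb{R}^Q$, GODDeS enables a link when its virtual node is at least as good as its starting node:
\begin{equation}\label{eqtest}
P(x)=\{(i,j): j\in\Nb(i),\ \beta p_{ij}x_j\ge x_i\}.
\end{equation}
An update at node $i$ replaces $x_i$ by $F_{P(x)}(x)_i$, which equals
\begin{equation}\label{eqF}
F(x)_i=\theta\chi_i+\beta x_i+\sum_{j\in\Nb(i)}\frac{\beta}{m_i}\,(\beta p_{ij}x_j-x_i)^+ .
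\end{equation}
For $m_i>0$, this is $\theta\chi_i$ plus $\beta$ times the average of $\max\{x_i,\beta p_{ij}x_j\}$ over $j\in\Nb(i)$. Hence $F$ is monotone, and
\begin{equation}\label{eqshift}
F(x+w)\le F(x)+\beta w
\end{equation}
whenever $w\ge0$ and $p_{ij}w_j\le w_i$ on every link. In particular, Eq.~\eqref{eqshift} holds for $w=t\one$ with $t\ge0$.

\begin{prop}[Convergence]\label{propconv}
The map $F$ has a unique fixed point $\nu$, and:
\begin{enumerate}
\item From any initial vector in $[0,1]^Q$, and for any order of updates in which every node updates infinitely often, the values stay in $[0,1]$ and converge to $\nu$.
\item $\nu=\nu^{P(\nu)}\ge\nu^S$ for every policy $S$, and $\nu_s=1$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
By monotonicity and Eq.~\eqref{eqshift}, $\|F(x)-F(y)\|_\infty\le\beta\|x-y\|_\infty$. So $\nu$ exists and is unique.

\textit{(Statement 1:)} Since $F(0)\ge0$ and $F(\one)\le\one$, updates preserve $[0,1]^Q$. An update never increases $\|x-\nu\|_\infty$, and once every node has updated, this distance is at most $\beta$ times its earlier value.

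\textit{(Statement 2:)} We have $F_{P(\nu)}(\nu)=F(\nu)=\nu$. For any $S$, we have $\nu^S=F_S(\nu^S)\le F(\nu^S)$, and so $\nu^S\le F^k(\nu^S)\to\nu$. Finally, $\nu_s\ge\theta+\beta\nu_s$ and $\nu_s\le1$ give $\nu_s=1$.
\end{IEEEproof}

We call $P_\theta=P(\nu)$ the \emph{limiting policy}.

\begin{defn}[Performance \& $\epsilon$-Optimality]
Let $\rho^S_i$ be the probability that a packet starting at $i$ reaches $s$ under $S$. A policy $U$ is Utopian if $\rho^U\ge\rho^S$ for all $S$, and $S$ is $\epsilon$-optimal if $\|\rho^U-\rho^S\|_\infty\le\epsilon$.
\end{defn}

The performance at a virtual node is $p_{ij}\rho^S_j$, so including the virtual nodes, as in~\cite{C10}, does not change this norm.

\begin{defn}[Best Routes]
The reliability of a path is the product of its $p_{ij}$. Let $u_i$ be the largest reliability of a path from $i$ to $s$, with $u_s=1$, and with $u_i=0$ if there is no such path. Let $\ell_i$ be the least number of hops of a path attaining $u_i$, with $\ell_i=0$ if $u_i=0$. Put
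\begin{equation*}
H=\max_{i\in Q}\ u_i\ell_i .
\end{equation*}
\end{defn}

Erasing a cycle does not lower reliability, so $H\le N-1$. If all $\lambda_{ij}\ge\gamma>0$, then $u_i\le e^{-\gamma\ell_i}$, and so also $H\le1/(e\gamma)$.

\begin{lem}[Utopian Performance]\label{lemU}
On every link $p_{ij}u_j\le u_i$. A Utopian policy exists, and $\rho^U=u$.
\end{lem}
\begin{IEEEproof}
For the inequality, prefix $(i,j)$ to a best path from $j$. Induction on $t$ then shows that no policy delivers from $i$ within $t$ hops with probability above $u_i$. Conversely, let each $i\ne s$ with $u_i>0$ enable only the first link $(i,j)$ of a best path with $\ell_i$ hops. Then $u_i=p_{ij}u_j$ and $\ell_j<\ell_i$, so this policy attains $u$.
\end{IEEEproof}

\begin{lem}[Enabled Routes]\label{lemroutes}
If $0\le x\le F(x)$, then $x_i\le x_s\,\rho^{P(x)}_i$ for every node $i$.
\end{lem}
\begin{IEEEproof}
We may assume $i\ne s$ and $x_i>0$. Since $F(x)_i\ge x_i>\beta x_i$, some term of the sum in Eq.~\eqref{eqF} is positive, so $i$ has an enabled link. By Eq.~\eqref{eqtest}, every enabled link $(i,j)$ satisfies
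\begin{equation}\label{equp}
x_i<p_{ij}x_j\le x_j .
\end{equation}
The same reasoning applies at $j$ unless $j=s$. A walk from $i$ along enabled links therefore never repeats a node, and can continue until it reaches $s$. Multiplying the first inequality of Eq.~\eqref{equp} along it gives $x_i\le x_sR$, where $R$ is its reliability. Since $\rho^{P(x)}_i$ is a weighted average of these reliabilities, the claim follows.
\end{IEEEproof}

We can now prove the corrected main theorem.

\begin{prop}[Global $\epsilon$-Optimality]\label{propglobal}
Let $c=\beta^2/(\beta+m\theta)$. In every network, every node $i$ satisfies
\begin{equation}\label{eqsandwich}
c^{\ell_i}u_i\le\nu_i\le\rho^{P_\theta}_i\le u_i ,
\end{equation}
and consequently
\begin{equation}\label{eqmain}
\|\rho^U-\rho^{P_\theta}\|_\infty\le(m+1)H\theta .
\end{equation}
In particular, $P_\theta$ is $\epsilon$-optimal in each of these cases:
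\begin{enumerate}
\item $\theta\le\epsilon/((m+1)(N-1))$;
\item all $\lambda_{ij}\ge\gamma>0$, and $\theta\le e\gamma\epsilon/(m+1)$;
\item $H\le m^2/(m+1)$, and $\theta=\epsilon/m^2$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Lemma~\ref{lemroutes} with $x=\nu$, together with Lemma~\ref{lemU}, gives $\nu\le\rho^{P_\theta}\le u$. Now take any link $(i,j)$, and keep only its term of the sum in $\nu_i=F(\nu)_i$. As $m_i\le m$,
\begin{equation*}
\nu_i\ge\beta\nu_i+\frac{\beta}{m}(\beta p_{ij}\nu_j-\nu_i),
\end{equation*}
which rearranges to $\nu_i\ge c\,p_{ij}\nu_j$. Multiplying along a best path with $\ell_i$ hops, and using $\nu_s=1$, proves Eq.~\eqref{eqsandwich}.

Since $(\beta-m\theta)(\beta+m\theta)\le\beta^2$, we have $1>c\ge1-(m+1)\theta$. Hence
\begin{equation}\label{eqgap}
u_i-\nu_i\le u_i(1-c^{\ell_i})\le u_i\ell_i(1-c)\le(m+1)H\theta .
\end{equation}
This proves Eq.~\eqref{eqmain}. The three cases follow from the respective bounds on $H$.
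\end{IEEEproof}

Lemma~\ref{lemroutes} also applies before convergence. It involves only the ratios $x_i/x_s$, so it can certify a policy while the values are still far from their limits.

\begin{prop}[Runtime Complexity]\label{propcomplex}
Let $x^0=0$ and $x^{k+1}=F(x^k)$ (synchronized updates without delay). For every $k\ge1$,
\begin{equation*}
\|\rho^U-\rho^{P(x^k)}\|_\infty\le(m+1)H\Big(\theta+\frac1k\Big).
\end{equation*}
In particular, if $\theta\le\epsilon/(2(m+1)N)$, then $P(x^k)$ is $\epsilon$-optimal for all $k\ge2(m+1)N/\epsilon$. If all $\lambda_{ij}\ge\gamma>0$, the same holds with $N$ replaced by $1/(e\gamma)$ in both places.
\end{prop}
\begin{IEEEproof}
For all $k\ge0$ we have
\begin{equation*}
0\le x^k\le F(x^k),\quad x^k\le(1-\beta^k)\one,\quad \nu\le x^k+\beta^ku .
\end{equation*}
Indeed, these hold at $k=0$, the last by Eq.~\eqref{eqsandwich}. They pass from $k$ to $k+1$ on applying the monotone map $F$. For the second, use $F(0)\le\theta\one$ and Eq.~\eqref{eqshift} with $w=(1-\beta^k)\one$. For the third, use Eq.~\eqref{eqshift} with $w=\beta^ku$, which Lemma~\ref{lemU} permits.

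Lemma~\ref{lemroutes} and Eq.~\eqref{eqgap} now give
\begin{align*}
(1-\beta^k)\rho^{P(x^k)}_i&\ge x^k_i\ge\nu_i-\beta^ku_i\\
&\ge(1-\beta^k)u_i-(m+1)H\theta .
\end{align*}
Divide by $1-\beta^k$. Since $1-\beta^k=\theta\sum_{t=0}^{k-1}\beta^t\ge k\theta\beta^k$,
\begin{equation*}
\frac{\theta}{1-\beta^k}=\theta+\frac{\theta\beta^k}{1-\beta^k}\le\theta+\frac1k ,
\end{equation*}
and the bound follows.
\end{IEEEproof}

The time to $\epsilon$-optimal operation is thus $O(Nm/\epsilon)$. When drop probabilities are at least $\gamma>0$, it is $O(m/(\gamma\epsilon))$, independently of the network size. From that time on, every policy in force is $\epsilon$-optimal. We do not claim that the forwarding decisions have stopped changing by then, a point which~\cite{C10} addresses by appeal to machine precision.

\section{Properties \& Implementation Details}\label{sec5}
\begin{prop}[Properties]
The limiting policy $P_\theta$ has the following properties.
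\begin{enumerate}
\item A walk along enabled links from a node with $u_i>0$ never repeats a node.
\item Every policy $S$ with $\nu^S=\nu$ is contained in $P_\theta$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
(1) By Eq.~\eqref{eqsandwich}, $\nu_i>0$, so Eq.~\eqref{eqtest} makes $\nu$ strictly increasing along the walk.
(2) We have $F_S(\nu)=\nu=F(\nu)$. Comparing Eqs.~\eqref{eqFS} and~\eqref{eqF}, we see that $S$ contains no link with $\beta p_{ij}\nu_j<\nu_i$.
\end{IEEEproof}

Ties in Eq.~\eqref{eqtest} may be broken arbitrarily without affecting Section~\ref{sec4}, since neither $F$ nor the proof of Lemma~\ref{lemroutes} depends on them. To choose $\theta$, it suffices to know an upper bound on $m$, and either an upper bound on $N$ or a positive lower bound on the drop probabilities.

\begin{rem}[The Link Test]\label{remtest}
The test~\eqref{eqtest} compares a node with the virtual node to which its controllable transition leads. This is the comparison made in the proofs of~\cite[Propositions~2 and~7]{C10}. Step (a2) of the pseudo-code there, and the accompanying prose, compare $x_j$ with $x_i$ instead. That reading does not rescue $(\star)$. Under either test, any limit satisfies $x_i\le\beta\max_jx_j$ for $i\ne s$, so the sink has the largest value. The test $x_j\ge x_i$ then enables every link into the sink. Take a triangle in which the link between $a$ and $s$ succeeds with probability $1/2$, and the other links are lossless. Node $a$ uses its lossy link with probability at least $1/2$. Hence $\rho_a\le3/4$ for every $\theta$, although $u_a=1$.
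\end{rem}

\section{Counterexamples, Sharpness \& Discussion}\label{sec6}
One family of networks both refutes $(\star)$ and shows that the bound $\rho^{P_\theta}_i\ge c^{\ell_i}u_i$ is exact up to two hops.

\begin{prop}[Sharpness]\label{propsharp}
Let $\theta\in(0,1)$ and $p\in(0,1]$, and let $m\ge2$ and $\ell\ge3$ be integers. There is a network with $\ell+m-1$ nodes, largest neighbor count $m$, and all drop probabilities at least $1-p$, in which some node $a$ satisfies
\begin{equation*}
\ell_a=\ell,\qquad u_a=p^\ell,\qquad \rho^{P_\theta}_a=c^{\ell-2}u_a .
\end{equation*}
\end{prop}
\begin{IEEEproof}
Arrange nodes $0,1,\dots,\ell$ in a ring, with $s=0$ and $a=\ell$. The links between $\ell$ and $0$ succeed with probability $r=c^{\ell-2}p^\ell$, and the other ring links with probability $p$, in both directions. Add $m-2$ nodes without outgoing links, and link every ring node to each of them with success probability $p$. Since $r<p^\ell$, the best route from $a$ goes around the ring, so $u_a=p^\ell$ and $\ell_a=\ell$.

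Let $x$ vanish on the added nodes, and put
\begin{equation*}
x_i=(cp)^i\quad(0\le i<\ell),\qquad x_\ell=cr=p\,x_{\ell-1}.
\end{equation*}
Since $c<\beta$, the policy $P(x)$ contains $(\ell,0)$ and the links $(i,i-1)$ for $1\le i<\ell$. It omits $(\ell,\ell-1)$, because $\beta p\,x_{\ell-1}<x_\ell$. Every other link leads from a positive value to one that is no larger, and is omitted too.

At a non-sink node with $m$ neighbors and a single enabled link $(i,j)$, the equation $F(x)_i=x_i$ reads $x_i=c\,p_{ij}x_j$. This holds by construction. The equation also holds at the sink and at the added nodes. So $x=\nu$, node $a$ uses only its direct link, and $\rho^{P_\theta}_a=r$.
\end{IEEEproof}

The loss at $a$ is $p^\ell(1-c^{\ell-2})$, which has three consequences.

\emph{Five nodes refute $(\star)$.} Take $m=2$, $\ell=4$, $p=0.99$ and $\epsilon=0.1$. Then $\theta=1/40$ and $c=1521/1640$, and the loss exceeds $0.13$.

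\emph{No function of $\epsilon$ and $m$ can replace $\epsilon/m^2$.} Fix any $\theta$ and $m\ge2$, and take $p=1$, or $p=1-\ell^{-2}$ if all links are to be lossy. The loss tends to $1$ as $\ell\to\infty$.

\emph{Eq.~\eqref{eqmain} is asymptotically sharp.} For $p=1$ we have $H=\ell$. With $m$ and $\ell$ fixed and $\theta\to0^+$, the loss is
\begin{equation*}
(m+1)(H-2)\theta+O(\theta^2).
\end{equation*}
Since $H$ can be arbitrarily large, the factor $m+1$ cannot be lowered for any $m\ge2$. For $H=m+2$ and small $\theta$, the loss exceeds $m^2\theta$, so $(\star)$ fails. For $H\le m-1$, it holds by Proposition~\ref{propglobal}.

\begin{rem}[Where the Original Argument Fails]
The proof of $(\star)$ relies on~\cite[Lemma~3]{C10}, which asserts
\begin{equation*}
\big\|\theta[\mathbb{I}-\beta\Pi]^{-1}-\mathcal{P}\big\|_\infty\le\frac{\theta}{1-|\mu|}.
\end{equation*}
Here $\mathcal{P}$ is the Ces\`aro limit of $\Pi$, and $\mu$ has the largest modulus among the eigenvalues other than $1$. For a deterministic path of $n$ steps into an absorbing state, $\mu=0$, while the left side equals $2(1-\beta^n)>\theta$. The eigenvalues do not record the length of the path, and this is the dependence missing from $(\star)$.
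\end{rem}

\section{Conclusions \& Future Work}\label{sec7}
The performance of GODDeS on a fixed network, under the virtual-node test, is controlled by two inequalities on single links. The printed choice $\theta=\epsilon/m^2$ is not valid in general. Any $\theta$ with $(m+1)H\theta\le\epsilon$ is valid, and this condition is asymptotically sharp. With $\theta\le\epsilon/(2(m+1)N)$, synchronized updates from zero reach $\epsilon$-optimal operation in $O(Nm/\epsilon)$ rounds.

Two questions are not addressed here:
\begin{enumerate}
\item whether a runtime bound uniform in small $\theta$ holds for asynchronous updates with bounded delays;
\item how the loss behaves when the drop probabilities drift, so that the hypothesis $x\le F(x)$ of Lemma~\ref{lemroutes} can fail.
\end{enumerate}

\end{document}
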